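# THE CONCAVITY INDEX OF A TAME FEASIBLE SET: STATIONARY POINTS, GLOBAL COMPLEXITY AND FIRST-ORDER SUFFICIENCY

Claude

*Autonomous unpublished manuscript*

**Abstract.** To every nonempty closed set $X\subseteq\mathbb R^n$ that is semialgebraic, or more generally definable in an o-minimal structure, we attach an integer $d$, its concavity index. We show that $d$ is the largest possible dimension of the set of B-stationary points, and also of the set of global minimizers, of a strongly convex function with Lipschitz gradient on $X$. If $X$ is compact and infinite, and the bound on the condition number is fixed and large enough, then global minimization to accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-d/2})$ function and gradient evaluations for $d\ge1$, and $\Theta(\log(1/\varepsilon))$ for $d=0$. Here algorithms are deterministic, only evaluations are counted, and the constants depend on $X$ and the condition number. The index is subadditive under intersection, without constraint qualifications. It vanishes exactly when stationarity implies local optimality for all differentiable convex objectives, and exactly when $X$ is convex near each point at which it is a $C^2$ manifold, with or without boundary. Such a set need not be a countable union of convex sets.

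*Keywords:* vanishing constraints, sufficient optimality conditions, global optimization, oracle complexity, o-minimal structures

*MSC 2020:* 90C26, 90C46, 90C60, 49J53, 03C64

## 1. Introduction

The subject of this paper is the problem

$$\min\ f(x)\quad\text{s.t.}\quad x\in X, \tag{1}$$

where $f$ is differentiable and convex, while the closed set $X\subseteq\mathbb R^n$ may be nonconvex. A leading example is the feasible set of a mathematical program with vanishing constraints (MPVC),

$$X=\{x\mid g_i(x)\le0,\ \ h_j(x)=0,\ \ H_k(x)\ge0,\ \ G_k(x)H_k(x)\le0\ \text{ for all } i,j,k\}. \tag{2}$$

Hoheisel and Kanzow [8] proved that every KKT point of (1)–(2) is a local minimizer if the $g_i$ are convex and the $h_j,G_k,H_k$ are affine. They built on a result of Ye [13] for equilibrium constraints. Thus certain nonconvex feasible sets behave much like convex ones. One would like to know which sets do so, whether the benefit extends to global minimization, and how much is lost on other sets.

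Later work has enlarged the class of problems in which stationarity implies local optimality. It includes piecewise structured programs [2] and *locally convex-like* sets, which lie locally in their translated tangent cones [3]. The number of stationary points is known to be bounded for almost all linear perturbations of a fixed semialgebraic problem [6]. Barber and Ha [1] measure the amount of concavity of a set in order to prove local convergence of projected gradient descent. For global minimization in fixed dimension, the classical rates are $\log(1/\varepsilon)$ for convex problems and $\varepsilon^{-n/2}$ for general objectives with Lipschitz gradient [10]. The intermediate rate $\varepsilon^{-k/2}$ appears in Vavasis' algorithm [12] for quadratic programs with $k$ negative eigenvalues.

Our aim is to answer all three questions for arbitrary closed definable sets, in terms of a single integer $d(X)$. The objective need not be definable, and no genericity or constraint qualification is assumed. We prove the following.

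- For strongly convex objectives with bounded condition number, the stationary points obey a uniform covering estimate of dimension $d(X)$. For some such objective, the global minimizers already have this dimension (Theorems 4.2 and 4.3).
- For compact infinite $X$ and a sufficiently large bound on the condition number, the deterministic evaluation complexity of global minimization has exact order $\varepsilon^{-d(X)/2}$, or $\log(1/\varepsilon)$ if $d(X)=0$ (Theorem 4.4).
- Stationarity implies local optimality for all differentiable convex objectives if and only if $d(X)=0$. This can be decided at the smooth points of $X$ alone (Theorem 5.4).
- The inequality $d(X\cap Y)\le d(X)+d(Y)$ always holds (Theorem 3.1).

For compact definable sets, the local phenomenon found in [8] is therefore equivalent to a global one: solvability with logarithmically many evaluations for every fixed condition number. For the programs of [8], both can be explained by splitting $X$ into finitely many convex branches. In general they cannot, as Examples 5.5 and 5.6 show.

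Several tools are borrowed. The covering estimate rests on a decomposition theorem of Kurdyka and Parusiński [9]. The proof of Lemma 5.1 adapts the technique of optimizing over small spheres from Drusvyatskiy and Ioffe [5]. The lower bounds use resisting oracles as in [10]. The algorithm is a standard subdivision scheme, whose analysis amounts to controlling the cluster effect of [7].

Section 2 introduces the index and Section 3 develops its calculus. Section 4 treats stationary sets and complexity, Section 5 characterizes index zero, and Section 6 contains some final remarks.

Throughout, $\|\cdot\|$ is the Euclidean norm and $B(x,r)$ is an open ball. We write cl, int and bd for closure, interior and boundary, and put $\dim\emptyset=-\infty$.

## 2. Preliminaries

Let $T_X(x)$ be the Bouligand tangent cone of $X$ at $x$. Its polar is the regular normal cone

$$\widehat N_X(x)=\{v\mid v^T(y-x)\le o(\|y-x\|)\text{ for } y\in X\}.$$

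A point $x\in X$ is *stationary* (B-stationary) for (1) if $-\nabla f(x)\in\widehat N_X(x)$. Local minimizers are stationary. So are the KKT points of any $C^1$ description of $X$, and hence the strongly stationary points of an MPVC. We put

$$\Lambda(X)=\{(x,v)\mid x\in X,\ v\in\widehat N_X(x)\},\qquad \omega(x,v)=x^Tv .$$

The word *definable* refers to a fixed o-minimal structure on the real field. The reader may substitute *semialgebraic*. We freely use monotonicity, definable choice, $C^p$ cell decomposition, stratification with the frontier condition, and the basic properties of dimension [4]. In particular, a definable map on an open set becomes $C^p$, for any prescribed $p$, after shrinking that set.

Let $(X_\varepsilon)_{0<\varepsilon<1}$ be a definable family of closed sets. Then $\operatorname{dist}(x,X_\varepsilon)$ converges in $[0,\infty]$ as $\varepsilon\downarrow0$. The *limit* of the family is the closed definable set

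$$X_0=\{x\mid \operatorname{dist}(x,X_\varepsilon)\to0\}.$$

It contains all cluster points of selections $x_\varepsilon\in X_\varepsilon$. Moreover, $\dim X_0\le\max_\varepsilon\dim X_\varepsilon$, because $X_0\times\{0\}$ lies in the frontier of the total space of the family. For example, $T_X(x)$ is the limit of $(X-x)/\varepsilon$.

The first lemma allows us to differentiate definable limits.

**Lemma 2.1.** *Let $U\subseteq\mathbb R^k$ be nonempty and open, and let $y\colon U\times(0,1)\to\mathbb R^m$ be definable with $y(t,\varepsilon)\to y_0(t)$ for each $t$ as $\varepsilon\downarrow0$. Then there are an open box $V\subseteq U$ and $\varepsilon_0>0$ such that $y$ is $C^3$ on $V\times(0,\varepsilon_0)$, $y_0$ is $C^3$ on $V$, and*

$$\partial_iy(t,\varepsilon)\to\partial_iy_0(t),\qquad \partial_i^2y(t,\varepsilon)\to\partial_i^2y_0(t)\qquad(t\in V,\ i=1,\dots,k).$$

*Proof.* Choose a cell decomposition on whose open cells $y$ is $C^3$ and all components of $\partial_i^2y$ and $\partial_i^3y$ have constant sign. The lowest band above an open cell of $U$ contains a product $V\times(0,\varepsilon_0)$, and we may assume that $y_0$ is $C^3$ on $V$. On this product, each component of $y$ and of $\partial_iy$ is convex in $t_i$ throughout, or concave in $t_i$ throughout. If differentiable convex functions on an open interval converge pointwise to a differentiable function, then their derivatives converge. Apply this fact twice. □

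We can now define the index. A dot denotes the derivative at $t$ in a direction $\xi\in\mathbb R^k$.

**Definition 2.2.** Let $X$ be closed and definable. A *concave patch of dimension $k\ge1$* is a definable $C^1$ map $(\gamma,w)\colon U\to\Lambda(X)$ on a nonempty open set $U\subseteq\mathbb R^k$ such that

$$\dot\gamma^T\dot w<0\qquad\text{for all } t\in U,\ \xi\ne0 .$$

The *concavity index* $d(X)$ is the largest dimension of a concave patch, and is zero if there is none.

In a concave patch, $\gamma$ is an immersion, so $d(X)\le\dim X$. For any $C^2$ map $(\gamma,w)$ into $\Lambda(X)$ we have $w^T\dot\gamma=0$, and therefore

$$w^T\ddot\gamma=-\dot\gamma^T\dot w. \tag{3}$$

Thus the index counts the directions in which $X$ bends towards an outer normal.

Restricting maps to affine subspaces gives the following observation.

$(\ast)$ *If $z\colon U\to\Lambda(X)$ is definable and $C^1$, then at each $t$ the quadratic form $\xi\mapsto\omega(\dot z)$ has at most $d(X)$ negative eigenvalues.*

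It is convenient to have patches in a normal form.

**Lemma 2.3.** *If $X$ has a concave patch of dimension $k$, then it has one for which $\gamma(t)$ is the unique point of $X$ nearest to $p(t):=\gamma(t)+w(t)$, for every $t$.*

*Proof.* Recall that $v$ is a proximal normal at $x$ if $x$ is a nearest point to $x+\lambda v$ for some $\lambda>0$. For all smaller $\lambda$, it is then the unique nearest point. Pairs $(x,v)$ with $v$ a proximal normal are dense in $\Lambda(X)$; see [11, 6.16 and 6.18].

Given a patch, choose definably such a pair $(\gamma_\varepsilon(t),w_\varepsilon(t))$ within distance $\varepsilon$ of $(\gamma(t),w(t))$. By Lemma 2.1, for some $t$ and some small $\varepsilon$ the form $\dot\gamma_\varepsilon^T\dot w_\varepsilon$ is negative definite. Near this $t$ we obtain a concave patch of proximal normals. A definable choice of $\lambda(t)$ is bounded below by a positive constant on a smaller open set. Multiplying the normals by half this constant completes the proof. □

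## 3. A calculus without constraint qualifications

In the absence of a constraint qualification, the normals to an intersection need not be sums of normals to the individual sets. The index can nevertheless be estimated.

**Theorem 3.1.** *Let $X,Y\subseteq\mathbb R^n$ be closed and definable. Then the following statements hold.*

(a) *If $X$ is convex, then $d(X)=0$.*

(b) $d(X\cup Y)\le\max\{d(X),d(Y)\}$.

(c) $d(X\cap Y)\le d(X)+d(Y)$.

(d) *If $X$ is the limit of a definable family with $d(X_\varepsilon)\le k$ for all small $\varepsilon$, then $d(X)\le k$.*

*Proof.* Statement (a) follows from monotonicity of the normal cone mapping of a convex set.

For (b), shrink a patch of $X\cup Y$ until $\gamma$ maps into one of the two sets. Normals to the union are also normals to that set.

For (c), take a patch of $X\cap Y$ as in Lemma 2.3. Choose definably a minimizer $(x_\varepsilon(t),y_\varepsilon(t))$ over $X\times Y$ of

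$$\|x-p(t)\|^2+\|y-p(t)\|^2+\varepsilon^{-1}\|x-y\|^2 .$$

The minimum is at most $2\|w(t)\|^2$. Hence the minimizers are bounded, and their cluster points satisfy $x=y\in X\cap Y$ and $\|x-p(t)\|\le\|w(t)\|$. It follows that $x_\varepsilon(t)$ and $y_\varepsilon(t)$ both tend to $\gamma(t)$. Optimality in each variable gives

$$u_\varepsilon:=p-x_\varepsilon-\frac{x_\varepsilon-y_\varepsilon}{\varepsilon}\in\widehat N_X(x_\varepsilon),\qquad v_\varepsilon:=p-y_\varepsilon+\frac{x_\varepsilon-y_\varepsilon}{\varepsilon}\in\widehat N_Y(y_\varepsilon).$$

At a point $t$ supplied by Lemma 2.1,

$$\dot x_\varepsilon^T\dot u_\varepsilon+\dot y_\varepsilon^T\dot v_\varepsilon=\dot x_\varepsilon^T(\dot p-\dot x_\varepsilon)+\dot y_\varepsilon^T(\dot p-\dot y_\varepsilon)-\varepsilon^{-1}\|\dot x_\varepsilon-\dot y_\varepsilon\|^2 .$$

The first two terms on the right together converge to $2\dot\gamma^T\dot w$, and the last term is nonpositive. So the left side is negative definite for small $\varepsilon$. The number of negative eigenvalues is subadditive, and (c) follows from $(\ast)$.

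For (d), take a patch of $X$ as in Lemma 2.3, and choose definably a point $\gamma_\varepsilon(t)\in X_\varepsilon$ nearest to $p(t)$. Its cluster points are nearest points in $X$, so $\gamma_\varepsilon(t)\to\gamma(t)$. Now apply Lemma 2.1 and $(\ast)$ to the maps $(\gamma_\varepsilon,p-\gamma_\varepsilon)$ into $\Lambda(X_\varepsilon)$. □

For a $C^2$ function $g$ on $\mathbb R^n$, let $\nu(g)$ be the largest number of negative eigenvalues of $\nabla^2g(x)$ over all $x$. The theorem gives an explicit bound for MPVCs.

**Corollary 3.2.** *If the functions in (2) are definable and $C^2$, then*

$$d(X)\le\sum_i\nu(g_i)+\sum_j\bigl(\nu(h_j)+\nu(-h_j)\bigr)+\sum_k\bigl(\nu(-H_k)+\max\{\nu(H_k),\nu(G_k)\}\bigr).$$

*Proof.* The $k$th vanishing constraint describes the set $\{H_k\ge0\}\cap(\{H_k\le0\}\cup\{G_k\le0\})$. By Theorem 3.1(b) and (c), it suffices to show that $d(\{g\le0\})\le\nu(g)$ for definable $C^2$ functions $g$.

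Such a function has finitely many critical values, so every small $\varepsilon>0$ is a regular value. On a patch of $\{g\le\varepsilon\}$ we may assume $w\ne0$. Then $g(\gamma)=\varepsilon$ and $w=\lambda\nabla g(\gamma)$ with $\lambda>0$, whence $\dot\gamma^T\dot w=\lambda\dot\gamma^T\nabla^2g(\gamma)\dot\gamma$. Thus $d(\{g\le\varepsilon\})\le\nu(g)$, and Theorem 3.1(d) applies. □

The index can also be computed directly.

**Example 3.3.** Let $X$ consist of the $m\times m$ matrices of rank at most $r$, where $0<r<m$. At matrices of smaller rank the regular normal cone is $\{0\}$, so only rank $r$ matters. In suitable orthonormal bases, $X$ is locally parametrized there by

$$\begin{pmatrix}\Sigma+A&B\\ C&C(\Sigma+A)^{-1}B\end{pmatrix},$$

with $\Sigma$ invertible. The normals at the base point are the lower right blocks $W$, and the form (3) equals $2\langle W,\dot C\Sigma^{-1}\dot B\rangle$. It vanishes on the subspace $\dot B=0$, so it has at most $r(m-r)$ positive eigenvalues. Equality holds for $W=I$ and $\Sigma=I$. Hence $d(X)=r(m-r)$, whereas $\dim X=r(2m-r)$.

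## 4. Stationary points and the complexity of global minimization

In this section, $X$ is nonempty, closed and definable, and $d=d(X)$. For $\kappa\ge1$, let $\mathcal F_\kappa$ be the class of all $C^1$ functions on $\mathbb R^n$ satisfying

$$(\nabla f(x)-\nabla f(y))^T(x-y)\ge\|x-y\|^2,\qquad \|\nabla f(x)-\nabla f(y)\|\le\kappa\|x-y\| .$$

Up to scaling, these are the strongly convex functions with condition number at most $\kappa$. For $\sigma\ge0$, put

$$S_\sigma(f)=\{x\in X\mid \operatorname{dist}(-\nabla f(x),\widehat N_X(x))\le\sigma\}.$$

The following lemma turns the infinitesimal information $(\ast)$ into an inequality between arbitrarily distant points. Its pieces take the place of the convex branches of an MPVC. We use this theorem of Kurdyka and Parusiński [9]:

*For each $m$ there is a constant $M$ such that every definable subset of $\mathbb R^m$ has a finite definable partition in which any two points $z,z'$ of one piece are joined within that piece by a piecewise $C^1$ arc of length at most $M\|z-z'\|$.*

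**Lemma 4.1.** *For every $\delta>0$ there are a finite partition $\Lambda(X)=\Lambda_1\cup\dots\cup\Lambda_N$ and linear maps $A_j\colon\mathbb R^{2n}\to\mathbb R^d$ of norm at most one such that*

$$\omega(\Delta)\ge-\|A_j\Delta\|^2-\delta\|\Delta\|^2\qquad\text{for all }\Delta\in\Lambda_j-\Lambda_j. \tag{4}$$

*Proof.* Let $M$ be the above constant for $m=2n$. Stratify $\Lambda(X)$ into definable $C^1$ manifolds, and let $P_z$ be the orthogonal projector onto the tangent space of the stratum at $z$. By $(\ast)$, the form $\omega\circ P_z$ has at most $d$ negative eigenvalues.

The projectors form a bounded set. Hence each stratum splits into finitely many definable parts, on each of which $\|P_z-P\|\le\delta/M$ for one fixed projector $P=P_{z_0}$. Apply the theorem of [9] to each part, and call the resulting pieces $\Lambda_j$.

Let $\Delta$ be the difference of two points of $\Lambda_j$. Integration along an arc joining them gives $\|\Delta-P\Delta\|\le\delta\|\Delta\|$. The symmetric matrix of $\omega$ has norm $1/2$, so

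$$|\omega(\Delta)-\omega(P\Delta)|\le\delta\|\Delta\|^2 .$$

Let the rows of $A_j$ be orthonormal eigenvectors for the negative eigenvalues of $\omega\circ P$, completed by zero rows. Then $\omega(P\Delta)\ge-\|A_j\Delta\|^2$, and (4) follows. □

**Theorem 4.2.** *For every $\kappa\ge1$ there is a constant $C=C(X,\kappa)$ with the following property. For all $f\in\mathcal F_\kappa$ and $0<\sigma\le r$, the part of $S_\sigma(f)$ in any ball of radius $r$ can be covered by at most $C(r/\sigma)^d$ closed balls of radius $4\sigma$.*

*In particular, the stationary set has Hausdorff dimension at most $d$. If $d=0$, it has at most $C$ points.*

*Proof.* Apply Lemma 4.1 with $\delta=1/(12\kappa^2)$. To each $x\in S_\sigma(f)$ assign a pair $(x,v)\in\Lambda(X)$ with $\|\nabla f(x)+v\|\le\sigma$. The difference $\Delta=(\Delta x,\Delta v)$ of two such pairs satisfies

$$\omega(\Delta)\le-\|\Delta x\|^2+2\sigma\|\Delta x\|\le-\tfrac12\|\Delta x\|^2+2\sigma^2,\qquad \|\Delta\|^2\le3\kappa^2\|\Delta x\|^2+8\sigma^2 .$$

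If both pairs lie in $\Lambda_j$, then (4) yields

$$\|\Delta x\|^2\le4\|A_j\Delta\|^2+12\sigma^2. \tag{5}$$

Consider points of $S_\sigma(f)$ in the given ball whose mutual distances exceed $4\sigma$ and whose pairs lie in $\Lambda_j$. By (5), the images of the pairs under $A_j$ have mutual distances greater than $\sigma$. These distances are also at most $5\kappa r$. Comparison of volumes in $\mathbb R^d$ shows that there are at most $(11\kappa r/\sigma)^d$ such points; for $d=0$ there is at most one.

A maximal set of points with mutual distances greater than $4\sigma$ therefore provides the cover, with $C=N(11\kappa)^d$. The remaining assertions follow from $S_0(f)\subseteq S_\sigma(f)$ by letting $\sigma\downarrow0$. □

We next show that the dimension $d$ is attained by global minimizers. Fix a smooth function $\beta\colon\mathbb R^n\to[0,1]$ with compact support in $B(0,1)$ and with $\beta=1$ on $B(0,1/2)$.

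**Theorem 4.3.** *There is a $C^2$ function $f_0$, with bounded and uniformly positive definite Hessian, whose global minimizers on $X$ include a $d$-dimensional $C^2$ manifold.*

*Proof.* For $d=0$, take $f_0=\|\cdot\|^2$. Otherwise take a $d$-dimensional patch as in Lemma 2.3. Shrink it so that it is $C^4$ and $\gamma$ is an embedding. Put $\Gamma=\gamma(U)$ and fix $x_0\in\Gamma$. For $x$ near $x_0$, let $\pi(x)\in U$ be the parameter of the point of $\Gamma$ nearest to $x$. The function

$$\psi(x)=\|x-\gamma(\pi(x))\|^2-2w(\pi(x))^T\bigl(x-\gamma(\pi(x))\bigr)$$

is $C^2$ near $x_0$. It equals $\|x-p(\pi(x))\|^2-\|w(\pi(x))\|^2$, so it is nonnegative on $X$. On $\Gamma$ we have $\psi=0$ and $\nabla\psi=-2w$. Differentiating $\psi\circ\gamma=0$ twice and using (3) gives

$$\dot\gamma^T\nabla^2\psi\,\dot\gamma=2w^T\ddot\gamma>0\qquad(\xi\ne0).$$

The Hessian of $\operatorname{dist}(\cdot,\Gamma)^2$ at $x_0$ is twice the projector onto the normal space of $\Gamma$. For large $K$, the function $g=\psi+K\operatorname{dist}(\cdot,\Gamma)^2$ therefore has uniformly positive definite Hessian on a small ball $B(x_0,4r)$. On this ball, $g$ is nonnegative on $X$ and zero on $\Gamma$.

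Choose a radial convex $C^2$ function $\theta\ge0$ that vanishes on $B(x_0,r)$, has bounded Hessian, and has uniformly positive definite Hessian outside $B(x_0,2r)$. For large $K'$, the function

$$f_0(x)=\beta\Bigl(\frac{x-x_0}{4r}\Bigr)g(x)+K'\theta(x)$$

satisfies the required Hessian bounds. It is nonnegative on $X$ and vanishes on $\Gamma\cap B(x_0,r)$. □

We now turn to global minimization. An algorithm knows $X$, $\kappa$ and $\varepsilon$, and obtains $f(x)$ and $\nabla f(x)$ at adaptively chosen points of $\mathbb R^n$. It must return an *$\varepsilon$-solution*, that is, a point $x\in X$ with $f(x)\le\min_Xf+\varepsilon$. Let $q(X,\kappa,\varepsilon)$ be the least number of evaluations with which a deterministic algorithm achieves this for every $f\in\mathcal F_\kappa$. Other computations are not counted.

**Theorem 4.4.** *Let $X$ be compact, definable and infinite. There is $\kappa_0=\kappa_0(X)$ such that, for each $\kappa\ge\kappa_0$ and as $\varepsilon\downarrow0$,*

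$$q(X,\kappa,\varepsilon)=\begin{cases}\Theta(\log(1/\varepsilon))&\text{if } d=0,\\ \Theta(\varepsilon^{-d/2})&\text{if } d\ge1.\end{cases}$$

*The constants depend only on $X$ and $\kappa$. The upper bounds hold for every $\kappa\ge1$.*

*Proof.* We first prove the upper bounds. Start with a closed cube of diameter $\rho_0$ containing $X$. The cubes of level $j$ have diameter $\rho_j=2^{-j}\rho_0$. For each current cube, evaluate $f$ and $\nabla f$ at its centre $c$. Keep the cube if it contains a point $x\in X$ with

$$\operatorname{dist}(-\nabla f(c),\widehat N_X(x))\le\kappa\rho_j .$$

Subdivide each kept cube into $2^n$ cubes of the next level.

A cube containing a global minimizer $x^*$ is always kept, and every kept cube meets $S_{2\kappa\rho_j}(f)$. By Theorem 4.2 with $r=2\kappa\rho_0$, this set is covered by $C2^{jd}$ balls of radius $8\kappa\rho_j$. The number of cubes of level $j$ that meet one such ball is bounded in terms of $n$ and $\kappa$. Stop at the first level $J$ with $\kappa\rho_J^2\le2\varepsilon$. The number of evaluations is $O(\sum_{j\le J}2^{jd})$, which has the asserted order.

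For each evaluated centre $c$, the function

$$u_c(x)=f(c)+\nabla f(c)^T(x-c)+\tfrac\kappa2\|x-c\|^2$$

satisfies $f\le u_c\le f+\frac\kappa2\|\cdot-c\|^2$. Return a minimizer of $\min_cu_c$ on $X$. Some centre lies within $\rho_J$ of $x^*$, so this point is an $\varepsilon$-solution.

Next we prove the lower bound for $d\ge1$. Scale and shift the function of Theorem 4.3 so that $\min_Xf_0=0$ and $2I\preceq\nabla^2f_0\preceq(\kappa_0-1)I$ for some $\kappa_0$. Fix $b>0$ with $b\|\nabla^2\beta\|\le1$ everywhere, and put $r=\sqrt{2\varepsilon/b}$. There are $\Omega(r^{-d})$ global minimizers $x_i$ for which the balls $B(x_i,r)$ are disjoint. The functions

$$f_i(x)=f_0(x)-2\varepsilon\,\beta\bigl((x-x_i)/r\bigr)$$

belong to $\mathcal F_{\kappa_0}$, and every $\varepsilon$-solution for $f_i$ lies in $B(x_i,r)$.

Run an algorithm with $q$ evaluations on $f_0$. If there are more than $q+1$ balls, one of them contains neither an evaluation point nor the output. The run on the corresponding $f_i$ is identical, and it fails.

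Finally, we prove the logarithmic lower bound, with $\kappa_0=3$. Since $X$ is infinite and definable, it contains an arc $\Gamma$, of diameter greater than $2r_0$, say. We maintain a function $f$ and a ball $B(c,r)$ with $c\in\Gamma$. The ball contains no previous evaluation point, and $f=\|\cdot-c\|^2+\text{const}$ on it. Initially $r=r_0$ and $f=\|\cdot-c\|^2$.

Fix a small $\eta\in(0,1/4)$. Choose $c'\in\Gamma$ with $\|c'-c\|=\eta r$, and put

$$\tilde f(x)=f(x)-2\beta\bigl((x-c)/r\bigr)(c'-c)^T(x-c).$$

On $B(c,r/2)$ we have $\tilde f=\|\cdot-c'\|^2+\text{const}$. The modification has compact support in $B(c,r)$, where $\nabla^2f=2I$. Its Hessian has norm at most one if $\eta$ is small enough, independently of $r$. Hence the bounds $I\preceq\nabla^2f\preceq3I$ are preserved.

The balls $B(c,\eta r/3)$ and $B(c',\eta r/3)$ are disjoint. Given the next evaluation point, continue with one of them that does not contain it, and answer according to $f$ or $\tilde f$, respectively. All earlier answers remain valid.

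After $q$ evaluations, two consistent functions remain. Their unconstrained minimizers lie in $X$ and are at distance $\eta r_0(\eta/3)^q$. By strong convexity, an $\varepsilon$-solution lies within $\sqrt{2\varepsilon}$ of the minimizer. Correctness thus requires $\eta r_0(\eta/3)^q\le2\sqrt{2\varepsilon}$, so $q=\Omega(\log(1/\varepsilon))$. □

## 5. A characterization of first-order sufficiency

It remains to identify the sets of index zero. We begin by connecting them with the property studied in [8].

**Lemma 5.1.** *A closed definable set $X$ has index zero if and only if, for every $(x,v)\in\Lambda(X)$,*

$$v^T(y-x)\le0\qquad\text{for all } y\in X\text{ near } x. \tag{6}$$

*Proof.* Suppose that (6) holds, and let $(\gamma,w)$ be a $C^2$ curve in $\Lambda(X)$. Then $w(t)^T\gamma(\cdot)$ has a local maximum at $t$. By (3), the curve is not a concave patch. Hence $d(X)=0$.

Conversely, suppose that (6) fails at $(0,v)$. The definable function

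$$m(r)=\max\{v^Ty\mid y\in X,\ \|y\|\le r\}$$

is positive and satisfies $m(r)=o(r)$. On a small interval $(0,r_0)$ it is $C^2$, and $m'$ and $m''$ have constant signs. Necessarily $m'>0$ and $m'(r)\to0$ as $r\downarrow0$, so $m''>0$.

Choose definably a maximizer $\gamma(r)$, which we may assume to be $C^2$. Since $m$ is strictly increasing, $\|\gamma(r)\|=r$. Thus $\gamma^T\gamma'=r$ and $\|\gamma'\|\ge1$. The function $v^Ty-m(\|y\|)$ has a local maximum on $X$ at $\gamma(r)$, so

$$w(r):=v-\frac{m'(r)}r\,\gamma(r)\in\widehat N_X(\gamma(r)).$$

Differentiation gives

$$\gamma'^Tw'=-m''-\frac{m'}r\bigl(\|\gamma'\|^2-1\bigr)<0 .$$

Hence $d(X)\ge1$. □

In particular, having index zero does not depend on the affine space in which a set is considered.

Call $x\in X$ a *smooth point* if, near $x$, the set $X$ is a $C^2$ submanifold of some dimension, with or without boundary. Say that $X$ is *convex near $x$* if $X\cap B(x,r)$ is convex for some $r>0$. Let $Q(X)$ be the set of points of $X$ near which it is not convex.

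**Lemma 5.2.** *A closed definable set of index zero is convex near each of its smooth points.*

*Proof.* At a smooth point off the manifold boundary, the normal cone is a linear space. By (6), the set lies locally in its affine tangent space, so this tangent space is locally constant. It follows that near any smooth point, $X$ lies in an affine space of its own local dimension.

Within that space, $X$ is locally either everything or the epigraph of a $C^2$ function. In the second case, (6) shows that the Hessian of this function is positive semidefinite at all nearby points. □

The converse is harder, because a concave patch may lie entirely in the singular part of $X$. The next lemma is the main step. Its proof first rules out cusps along such a patch, and then transfers the curvature of the patch to nearby boundary points.

**Lemma 5.3.** *Let $Y\subseteq\mathbb R^n$ be closed and definable with $\dim Q(Y)\le n-2$. Then $d(\operatorname{cl}\operatorname{int}Y)=0$.*

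*Proof.* Intersecting with a closed convex set does not enlarge $Q$, and neither does passing to the closure of the interior. We may therefore assume $Y=\operatorname{cl}\operatorname{int}Y$. We use induction on $n$. For $n=1$, the set is a finite union of intervals, and Theorem 3.1 applies.

Let $n\ge2$, and suppose that $Y$ has a concave patch $(\gamma,w)$ on an interval $J$. After shrinking, reparametrizing and permuting coordinates, the patch is $C^4$ and $\gamma_1(t)=t$. Put

$$E=\{x\mid x_1=0\},\qquad a(t)=\gamma''(t)\in E,\qquad Y_t=(Y-\gamma(t))\cap E,\qquad Z_t=\operatorname{cl}\operatorname{int}Y_t .$$

Interiors and boundaries of subsets of $E$ are taken relative to $E$. By (3), $w(t)^Ta(t)>0$.

*Step 1. After shrinking $J$, we have $\dim Q(Y_t)\le n-3$ and $0\in Z_t$ for all $t\in J$.*

The first property holds for all but finitely many $t$, by the dimension formula for the fibres of $Q(Y)$. For the second, choose definably $y(t,\varepsilon)\in\operatorname{int}Y$ within distance $\varepsilon$ of $\gamma(t)$. We may assume that $y$ is continuous on $J\times(0,\varepsilon_0)$. For fixed $t$ and small $\varepsilon$, the intermediate value theorem gives $t'$ with $|t'-t|\le\varepsilon$ and $y_1(t',\varepsilon)=t$. The points $y(t',\varepsilon)-\gamma(t)$ lie in $\operatorname{int}Y_t$ and tend to zero.

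*Step 2. For each $t\in J$, the cone $T=T_{Z_t}(0)$ has dimension $n-1$.*

By induction, $d(Z_t)=0$. Hence $d(T)=0$ by Theorem 3.1(d). Zero is not isolated in $Z_t$, so $T\ne\{0\}$, and $T$ has a smooth point $u\ne0$.

Suppose that $\dim T<n-1$. By Lemma 5.2, $T$ lies near $u$ in a proper affine subspace $L$ of $E$. This subspace is linear, since it contains a segment of the ray through $u$. Let $K$ be the convex cone generated by a small closed ball of $E$ centred at $u$. Then $T\cap K\subseteq L$.

The set $Z'=\operatorname{cl}\operatorname{int}(Z_t\cap K)$ has index zero by induction. It contains zero, because interior points of $Z_t$ approach zero in the direction $u$. Its tangent cone at zero lies in $L$. Applying (6) to the vectors orthogonal to $L$ shows that $Z'\subseteq L$ near zero. This is impossible for the closure of an open subset of $E$.

*Step 3. After shrinking $J$, there are an open ball $B\subseteq E$ and $s_0>0$ with*

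$$\gamma(t)+sB\subseteq Y\qquad(t\in J,\ 0<s<s_0). \tag{7}$$

Fix $t$. The limit of $s^{-1}\operatorname{bd}Z_t$ has dimension at most $n-2$. By Step 2, some closed ball $B'\subseteq E$ centred at a point of $T$ is disjoint from this limit. For small $s$, the connected set $sB'$ meets $Z_t$ and misses its boundary. Hence $sB'\subseteq Z_t$.

Thus, for each $t$, the inclusion in (7) holds for a ball with rational centre and radius and for a rational $s_0$. One such choice works for infinitely many $t$. By definability, it works on an interval.

*Step 4. The contradiction.*

Shrink $J$ so that $a(t)$ is transversal to a fixed linear hyperplane $F$ of $E$. Let $D$ be the intersection of $B$ with the translate of $F$ through its centre. Use coordinates on $D$ with respect to a basis $e_1,\dots,e_{n-2}$ of $F$; for $n=2$, the set $D$ is a point. For $y\in D$, define

$$\tau(t,y,s)=\sup\{\lambda\ge0\mid \gamma(t)+s\bigl(y+[0,\lambda]a(t)\bigr)\subseteq Y\}.$$

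By (7), $\tau>0$. Choose $\lambda>0$ with $w(t)^T(y+\lambda a(t))>0$. Since $w(t)$ is a regular normal, $\tau(t,y,s)\le\lambda$ for small $s$. Hence $\tau$ has a finite limit $\tau_0(t,y)$ as $s\downarrow0$.

After shrinking $J$, $D$ and $s_0$, we may assume by cell decomposition that $\tau$ is finite, and that the conclusion of Lemma 2.1 holds for it. The points

$$z(t,y,s)=\gamma(t)+s\bigl(y+\tau(t,y,s)a(t)\bigr)$$

lie in $\operatorname{bd}Y$. As $s\downarrow0$,

$$\partial_tz\to\gamma',\qquad \partial_t^2z\to a,\qquad s^{-1}\partial_{y_j}z=e_j+(\partial_{y_j}\tau)a\to e_j+(\partial_{y_j}\tau_0)a .$$

The vectors $\partial_tz$, $s^{-1}\partial_{y_j}z$ and $a$ form a basis of $\mathbb R^n$, and so do their limits. Consequently, the equations

$$v^T\partial_tz=0,\qquad v^T\partial_{y_j}z=0,\qquad v^Ta=1$$

determine a vector $v(t,y,s)$ that is continuous in $(t,y)$ and converges as $s\downarrow0$.

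For fixed $s$, the map $z(\cdot,\cdot,s)$ is definable and injective. Since $\dim Q(Y)\le n-2$, we have $z\notin Q(Y)$ for a dense set of $(t,y)$. At such a point, $Y$ has a local supporting hyperplane. Its outer normal is orthogonal to $\partial_tz$ and to all $\partial_{y_j}z$, so it is a multiple of $v$. The multiple is positive, because $z-\lambda a\in Y$ for small $\lambda>0$.

It follows that $v^T\partial_t^2z\le0$ on a dense set, and by continuity for all $(t,y)$. But $v^T\partial_t^2z\to1$ as $s\downarrow0$, a contradiction. □

We can now state the main result of this section.

**Theorem 5.4.** *For a nonempty closed definable set $X$, the following statements are equivalent.*

(a) $d(X)=0$.

(b) *For every differentiable convex $f$, every stationary point of (1) is a local minimizer.*

(c) *$X$ is convex near each of its smooth points.*

(d) *For each $\kappa$, the number of stationary points of (1) is bounded uniformly over $f\in\mathcal F_\kappa$.*

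(e) *For each $\kappa$, every $f\in\mathcal F_\kappa$ has finitely many global minimizers on $X$.*

*If $X$ is compact, they are also equivalent to the following.*

(f) *For each $\kappa$, $q(X,\kappa,\varepsilon)=O(\log(1/\varepsilon))$.*

*Proof.* Lemma 5.1 and the gradient inequality give (a)⇒(b). The converse follows by applying (b) to linear functions. Theorem 4.2 gives (a)⇒(d), the implication (d)⇒(e) is clear, and Theorem 4.3 gives (e)⇒(a). For compact $X$, Theorem 4.4 gives (a)⇔(f); both statements are trivial if $X$ is finite. Lemma 5.2 gives (a)⇒(c).

It remains to prove (c)⇒(a). Stratify $X$ into connected definable $C^2$ manifolds satisfying the frontier condition. The strata that are open in $X$ have dense union and consist of smooth points. By (c), each of them is an open subset of its affine hull. For each affine space $A$ arising in this way, let $Y_A$ be the closure of the union of those open strata whose affine hull is $A$. Then $X$ is the finite union of the sets $Y_A$, and each $Y_A$ is the closure of its interior in $A$.

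Suppose that $X$ has a concave patch $(\gamma,w)$ on an interval $J$. Shrink $J$ so that each $Y_A$ either contains $\gamma(J)$ or misses it. Choose $A$ of maximal dimension $k$ with $\gamma(J)\subseteq Y_A$. Let $B$ be a closed ball, centred on $\gamma(J)$, that misses every $Y_{A'}$ with $\dim A'>k$. We claim that

$$\dim\bigl(Q(Y_A)\cap B\bigr)\le k-2. \tag{8}$$

The set $Q(Y_A)$ lies in the boundary of $Y_A$ relative to $A$. Off a set of dimension at most $k-2$, the set $Y_A$ is a $C^2$ manifold with boundary. If (8) fails, then $Q(Y_A)\cap B$ therefore contains an open piece $\Sigma$ of this manifold boundary. We may assume that each $Y_{A'}$ either contains $\Sigma$ or misses it.

If all $Y_{A'}$ with $A'\ne A$ miss $\Sigma$, then $X=Y_A$ near $\Sigma$. The points of $\Sigma$ are then smooth points of $X$, contradicting (c).

Otherwise $\Sigma\subseteq Y_{A'}$ for some $A'\ne A$ with $\dim A'\le k$. The strata defining $Y_{A'}$ are open in $X$, and hence disjoint from $Y_A$. So $\Sigma$ lies in their frontier, which forces $\dim A'=k$. Then $\Sigma$ lies in the hyperplane $A\cap A'$ of $A$, and $Y_A$ is locally a half-space along $\Sigma$. This contradicts $\Sigma\subseteq Q(Y_A)$ and proves (8).

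Apply Lemma 5.3 within $A$ to $Y_A\cap B$. We obtain a set of index zero that agrees with $Y_A$ in the interior of $B$. Since normals to $X$ are normals to $Y_A$, a restriction of $(\gamma,w)$ is a concave patch of that set. This contradiction completes the proof. □

By (6), statement (b) extends to pseudoconvex objectives. For convex $g_i$ and affine $h_j,G_k,H_k$, the set (2) is a finite union of closed convex sets. Theorems 3.1 and 5.4 thus recover [8, Corollary 3.5(a)] for definable data.

The following examples show that sets of index zero need not be locally convex-like, and need not have convex branches.

**Example 5.5.** Let $\psi(s)=s^2+\min\{0,(s-3)(s-4)\}$ and

$$X=\operatorname{cl}\{(x,y,z)\in\mathbb R^3\mid x>0,\ z\ge x^3\psi(y/x^2)\}.$$

Write $s=y/x^2$. For $s\notin[3,4]$, the bounding function is the convex function $y^2/x$. For $3<s<4$, it is $2y^2/x-7xy+12x^3$, whose Hessian has positive diagonal and determinant $239-56s>0$.

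Since $\psi(s)\ge s^2/2$, the points of $X$ with $x=0$ lie on the $z$-axis. Hence $Q(X)$ lies in the union of this axis and two curves, and Lemma 5.3 gives $d(X)=0$.

On $X$ we have $xz\ge y^2-x^4/4$, so $T_X(0)\subseteq\{xz\ge y^2\}$. The points $(x,\frac72x^2,12x^3)$ with $x>0$ belong to $X$ but not to this cone. Thus $X$ is not locally convex-like at zero.

**Example 5.6.** We construct a closed semialgebraic set of index zero in $\mathbb R^4$ that is not a countable union of convex sets. Regard $m\in\mathbb R^4$ as a vector of moments, with central moments

$$\mu_2=m_2-m_1^2,\qquad \mu_3=m_3-3m_1m_2+2m_1^3,\qquad \mu_4=m_4-4m_1m_3+6m_1^2m_2-3m_1^4 .$$

The map $m\mapsto(m_1,\mu_2,\mu_3,\mu_4)$ is a polynomial diffeomorphism. For $\mu_2>0$, put $s=\mu_3/\mu_2^{3/2}$.

Divide $[-3,3]$ into intervals $[s_j,s_{j+1}]$ of length $\eta$. Let $\chi(s)=K(s-s_j)(s-s_{j+1})$ on these intervals, and $\chi=0$ elsewhere. The constants $K$ and $\eta$ are chosen below, with $\chi\ge-1/2$. Define

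$$X=\operatorname{cl}\{m\mid \mu_2>0,\ \mu_4\ge\mu_2^2(2+s^2+\chi(s))\}.$$

We show that $X$ is convex near every boundary point with $\mu_2>0$ and $s\notin\{s_j\}$. A substitution $t\mapsto\lambda t+c$ with $\lambda>0$ acts on moments by an affine bijection of $\mathbb R^4$. It multiplies $\mu_j$ by $\lambda^j$, and so preserves $X$. We may therefore assume $(m_1,m_2,m_3)=(0,1,s)$. The boundary is the graph

$$m_4=4m_1m_3-6m_1^2m_2+3m_1^4+2\mu_2^2+\mu_3^2/\mu_2+\mu_2^2\chi(s).$$

Give $(m_1,m_2,m_3)$ the increment $(a,b,c)$, and put $e=c-3a-sb$. Without the last summand, the quadratic Taylor term of the right side is

$$P_s=(e+2a)^2+2\Bigl(b-\frac{sa}2\Bigr)^2+\Bigl(\frac{s^2}2-2\Bigr)a^2 .$$

This form is positive definite for $|s|>2$, which settles the case $|s|>3$.

The differential of $s$ is $\ell=e-sb/2$. On its kernel,

$$P_s=(2+s^2)a^2+(2+s^2/4)b^2 .$$

By compactness, we can choose $K$ so that $P_s+K\ell^2$ is uniformly positive definite for $|s|\le3$. The summand $\mu_2^2\chi(s)$ contributes $K\ell^2$ plus a form of norm $O(|\chi|+|\chi'|)=O(K\eta)$. For small $\eta$, the Hessian is therefore positive definite at all the points in question.

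On $X$ we have $\mu_2\mu_4\ge\mu_3^2$, so $\mu_2=0$ implies $\mu_3=0$. The remaining boundary points thus form a set of dimension two. Lemma 5.3 gives $d(X)=0$.

The set $X$ contains the curve $(t,t^2,t^3,t^4)$, on which all central moments vanish. The midpoint of two distinct points of this curve has $\mu_2>0$, $\mu_3=0$ and $\mu_4=\mu_2^2$. It is not in $X$, because $2+\chi(0)>1$. Hence a convex subset of $X$ contains at most one point of the curve, and countably many such subsets cannot cover $X$.

Intersecting $X$ with the closed unit ball gives a compact set with the same two properties. By Theorem 4.4, strongly convex functions with bounded condition number can be minimized globally on it with $O(\log(1/\varepsilon))$ evaluations.

## 6. Final remarks

For a definable feasible set, one integer governs the size of stationary sets, the evaluation complexity of global minimization, and the sufficiency of first-order conditions. The programs with convex and affine definable data studied in [8] belong to the case in which this integer is zero.

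Definability cannot be dropped from Theorem 5.4. Let $\varphi$ be the piecewise linear interpolant of $x^2$ at the points $0$ and $\pm2^k$, $k\in\mathbb Z$. The set $\{y\le\varphi(x)\}$ is convex near all its smooth points. Yet the origin is stationary for $f=-y$ without being a local minimizer.

The complexity result counts evaluations of the objective only, and says nothing about the cost of the computations involving $X$. We have not determined how the constants grow with $n$, with $\kappa$, or with the description of $X$, nor the exact complexity for $\kappa<\kappa_0(X)$.
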